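\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,bm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\PB}{\mathscr{P}_{\mathrm{BRS}}}
\newcommand{\PR}{\mathscr{P}_{\mathrm{RBRS}}}
\newcommand{\QB}{\mathcal{Q}_{\mathrm{BRS}}}
\DeclareMathOperator{\re}{Re}

\title{A Short Convergence Proof for the Block-Regularized Splitting Iteration for Uniquely Solvable Indefinite Least-Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khatun showed that the block-regularized splitting (BRS) iteration for a uniquely solvable indefinite least-squares problem converges for every shift $\alpha>0$ and every symmetric positive definite regularization matrix $S$. We prove this theorem in a few lines by comparing two complex numbers with the same imaginary part. The proof needs no auxiliary lemma, no criterion for the roots of a quadratic, and no separate treatment of exceptional eigenvalues. It holds for all $\alpha\ge0$ and all symmetric positive semidefinite $S$, so it also covers the relaxed splitting, in which $\alpha=0$.
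\end{abstract}

\section{Introduction}

Given $A\in\R^{m\times n}$ and $\bm b\in\R^m$ with $m=p+q\ge n$, the indefinite least-squares (ILS) problem of Chandrasekaran, Gu and Sayed \cite{CGS} is
\begin{equation}\label{ILS}
\min_{\bm x\in\R^n}\,(\bm b-A\bm x)^T\mathcal J(\bm b-A\bm x),
\qquad
\mathcal J=\begin{bmatrix}I_p&\zero\\ \zero&-I_q\end{bmatrix}.
\end{equation}
The minimizer exists and is unique exactly when $A^T\mathcal JA$ is symmetric positive definite (SPD). We work under this assumption, so that \eqref{ILS} is equivalent to the normal equation
\begin{equation}\label{normal}
A^T\mathcal J(\bm b-A\bm x)=\zero.
\end{equation}

Direct solvers for \eqref{ILS} use QR and Cholesky factorizations \cite{CGS} or a hyperbolic QR factorization \cite{BHP}. For large problems, Liu and Liu \cite{LL} studied block SOR methods. Splittings of the normal equation were treated by Zhang and Li \cite{ZL}, by Meng, Li and Xin \cite{MLX}, and by Li and Meng \cite{LM}. Xin and Meng \cite{XM} constructed block splittings of an augmented system, and Kaveh Shaldehi and Salkuyeh \cite{KS} analyzed inexact versions of them.

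More recently, Khatun \cite{Kh} introduced the block-regularized splitting (BRS), which depends on a shift $\alpha$ and a matrix $S$. The main theorem of that paper \cite[Theorem~1]{Kh} says that, when $A^T\mathcal JA$ is SPD, the BRS iteration converges for every $\alpha>0$ and every SPD matrix $S$. The analysis there, which is the only one we know, begins with a lemma excluding the eigenvalues $\pm1$. It then separates the eigenvalue $\alpha/(\alpha+1)$, derives a quadratic equation for the others, and checks the coefficient inequalities of a root criterion from Young's book \cite{Young}. The same criterion is used for related splittings in \cite{LM,KS}.

This paper contributes the following.
\begin{itemize}
\item We give a proof of Khatun's theorem that dispenses with those four steps. The conclusion is read directly from the scalar identity \eqref{key}.
\item For SPD $A^T\mathcal JA$, the proof requires only that $\alpha\ge0$ and that $S$ be symmetric positive semidefinite. It shows at the same time that the iteration is well defined.
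\item Under these assumptions, the same identity at $\alpha=0$ recovers the inclusion in $(0,1]$ of the spectrum of the relaxed BRS (RBRS) preconditioned matrix.
\end{itemize}

Section~\ref{sec2} recalls the splitting. Section~\ref{sec3} contains the proof and its relation to earlier arguments. Section~\ref{sec4} treats the preconditioned matrices, and Section~\ref{sec5} concludes. The method itself is unchanged, and we refer to \cite{Kh} for numerical experiments.

\medskip
\noindent\textbf{Notation:} For a complex vector $v$, we write $v^*$ for its conjugate transpose and $\|v\|$ for its Euclidean norm. The spectral radius of a square matrix $M$ is $\rho(M)$, and $\re c$ is the real part of $c\in\C$.

\section{Block-Regularized Splitting of the Augmented System}\label{sec2}

Partition the data according to $\mathcal J$:
\[
A=\begin{bmatrix}A_1\\A_2\end{bmatrix},\qquad
\bm b=\begin{bmatrix}b_1\\b_2\end{bmatrix},\qquad
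A_1\in\R^{p\times n},\quad A_2\in\R^{q\times n}.
\]
The real SPD matrix $A^T\mathcal JA=A_1^TA_1-A_2^TA_2$ is also positive definite on $\C^n$. In other words,
\begin{equation}\label{hyp}
\|A_1v\|>\|A_2v\|\qquad\text{for all nonzero } v\in\C^n.
\end{equation}
In terms of the residuals $r_i=b_i-A_i\bm x$, equation \eqref{normal} becomes
\begin{equation}\label{aug}
\mathcal K\bm u:=
\begin{bmatrix}I_p&A_1&\zero\\-A_1^T&\zero&A_2^T\\ \zero&A_2&I_q\end{bmatrix}
\begin{bmatrix}r_1\\ \bm x\\ r_2\end{bmatrix}
=\begin{bmatrix}b_1\\ \zero\\ b_2\end{bmatrix}=:\bm f.
\end{equation}
The splitting of \cite{Kh} is $\mathcal K=\PB-\QB$, where
\[
\PB=\begin{bmatrix}(\alpha+1)I_p&A_1&\zero\\-A_1^T&S&\zero\\ \zero&A_2&(\alpha+1)I_q\end{bmatrix},
\qquad
\QB=\begin{bmatrix}\alpha I_p&\zero&\zero\\ \zero&S&-A_2^T\\ \zero&\zero&\alpha I_q\end{bmatrix}.
\]

\medskip
\noindent\textbf{BRS iteration method:} Starting from any $\bm u_0\in\R^{m+n}$, solve
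\begin{equation}\label{iter}
\PB\bm u_{k+1}=\QB\bm u_k+\bm f,\qquad k=0,1,2,\dots.
\end{equation}

If $\PB$ is nonsingular, the iteration matrix is $\mathcal G=\PB^{-1}\QB$, and the error relative to the solution $\bm u$ of \eqref{aug} is $\bm u_k-\bm u=\mathcal G^k(\bm u_0-\bm u)$. The powers of a matrix tend to zero if and only if its spectral radius is less than one \cite{Saad}. Convergence from every starting vector therefore amounts to $\rho(\mathcal G)<1$.

\section{Convergence Analysis of the BRS Iterative Method}\label{sec3}

The case of the following theorem in which $\alpha>0$ and $S$ is SPD is \cite[Theorem~1]{Kh}.

\begin{theorem}\label{main}
Let $A^T\mathcal JA$ be SPD, let $\alpha\ge0$, and let $S\in\R^{n\times n}$ be symmetric positive semidefinite. Then $\PB$ is nonsingular and
\[
\rho(\mathcal G)<1.
\]
Thus the BRS iteration \eqref{iter} converges to the solution of \eqref{aug} from every starting vector.
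\end{theorem}

\begin{proof}
Suppose that $\PB\bm z=\mu\QB\bm z$, where $\mu\in\C$, $|\mu|\le1$ and $\bm z=[u^T,v^T,w^T]^T\in\C^{p+n+q}$. We show that $\bm z=\zero$. Put $c=1+\alpha(1-\mu)$, so that $\re c\ge1$. The three block rows read
\begin{equation}\label{rows}
cu=-A_1v,\qquad Sv-A_1^Tu=\mu\,(Sv-A_2^Tw),\qquad cw=-A_2v.
\end{equation}
Multiplying the middle equation by $cv^*$ and inserting the other two gives
\begin{equation}\label{key}
c\,v^*Sv+\|A_1v\|^2=\mu\,\bigl(c\,v^*Sv+\|A_2v\|^2\bigr).
\end{equation}
The two sums in \eqref{key} have equal imaginary parts and nonnegative real parts. If $v\ne\zero$, then by \eqref{hyp} the sum on the left has strictly larger real part, and hence strictly larger modulus. This contradicts $|\mu|\le1$. So $v=\zero$, and \eqref{rows} gives $u=\zero$ and $w=\zero$.

Taking $\mu=0$ shows that $\PB$ is nonsingular. Taking $\mu=1/\lambda$ shows that $\mathcal G$ has no eigenvalue $\lambda$ with $|\lambda|\ge1$.
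\end{proof}

\begin{remark}[Relation to earlier arguments]
Eliminating $u$ and $w$ and testing against $v$ is also the starting point in \cite{Kh}. The saving comes from leaving $c$ unexpanded. Expanding it turns \eqref{key} into a quadratic equation whose roots must then be located, whereas the proof above uses only the half-plane in which $c$ lies. The eigenvalue $\alpha/(\alpha+1)$ treated separately in \cite{Kh} corresponds to $c=0$, which cannot occur for $|\mu|\le1$.

With $c=1$, identity \eqref{key} is the Rayleigh quotient relation for the splitting
\[
A^T\mathcal JA=(S+A_1^TA_1)-(S+A_2^TA_2).
\]
This splitting is used in \cite{ZL} with $S=\zero$ and in \cite{MLX} with $S$ a positive multiple of $I_n$, and the same real quotient appears in the proof of \cite[Theorem~2.2(ii)]{KS}. Our observation is that the shift $\alpha$ only multiplies $S$ by a number in the right half-plane, which preserves the comparison. Comparing moduli through real parts is itself a standard device for shift-splitting methods; see, for example, the end of the proof of \cite[Theorem~1]{SMH}.
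\end{remark}

\begin{remark}[The hypothesis on $A$]
Positive definiteness of $A^T\mathcal JA$ is a standing assumption of \cite{Kh} and is used in the proof there, although the statement of \cite[Theorem~1]{Kh} repeats only that $A_1$ has full column rank. The rank condition follows from \eqref{hyp} and is not sufficient by itself. Indeed, for $p=q=n=1$ and $A_1=A_2=1$ we have $\mathcal K\,[-1,1,-1]^T=\zero$, so $1$ is an eigenvalue of $\mathcal G$.
\end{remark}

\section{Spectral Analysis of the BRS and RBRS Preconditioned Matrices}\label{sec4}

The RBRS preconditioner $\PR$ of \cite{Kh} is the matrix $\PB$ with $\alpha=0$. The next result contains the spectral inclusions stated for SPD $S$ in \cite[Theorems~2 and~4]{Kh}.

\begin{corollary}
Let $A^T\mathcal JA$ be SPD, let $\alpha\ge0$, and let $S$ be symmetric positive semidefinite. Then
\begin{enumerate}
\item[\rm(i)] every eigenvalue $\theta$ of $\PB^{-1}\mathcal K$ satisfies $|\theta-1|<1$;
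\item[\rm(ii)] every eigenvalue of $\PR^{-1}\mathcal K$ is real and lies in $(0,1]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{main}, since $\PB^{-1}\mathcal K=I-\mathcal G$.

For (ii), set $\alpha=0$ and let $\theta\ne1$ be an eigenvalue with eigenvector $\bm z=[u^T,v^T,w^T]^T$. Then $\PB\bm z=\mu\QB\bm z$ with $\mu=1/(1-\theta)$. The derivation of \eqref{rows} and \eqref{key} is valid for every $\mu\in\C$, and here $c=1$. Since $\bm z\ne\zero$, equations \eqref{rows} force $v\ne\zero$. Hence \eqref{key} and \eqref{hyp} give
\[
1-\theta=\frac{v^*Sv+\|A_2v\|^2}{v^*Sv+\|A_1v\|^2}\in[0,1).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec5}

Unique solvability of the ILS problem means that $\|A_1v\|^2>\|A_2v\|^2$ for all $v\ne\zero$. Adding the same number from the closed right half-plane to both sides preserves this inequality in modulus. That fact gives convergence of the BRS iteration for every $\alpha\ge0$ and every symmetric positive semidefinite $S$. When $\alpha=0$ the added number is real, which explains why the RBRS preconditioned matrix has real spectrum.

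\end{document}
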